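# The Expressive Power of Locks: Finite LF Signatures for Semi-decidable Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locks extend the Logical Framework LF with calls to external oracles. We determine how much of this can be done by a finite signature of plain LF. We first prove that every recursively enumerable, deductively closed set of closed types over a finite signature, with no bound on their order, is exactly the set of such types inhabited in some finite extension. Hence well-behaved semi-decidable oracles can be removed without changing which lock-free types are inhabited. Moreover, a predicate on open LF terms is definable in LF if and only if it is well-behaved and semi-decidable. We then consider adequacy, which demands a bijection on proofs. Over a fixed syntax, and in contexts whose variables have atomic types, a proof system has an adequate encoding if and only if it is freely generated under substitution by a recursively enumerable family of deductions. For a decidable side condition this amounts to stability in the sense of Berry. In this setting, the normalizability condition of Fitch–Prawitz Set Theory (implication and abstraction) needs no lock, whereas a tautology oracle has no adequate replacement.

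## 1 Introduction

Honsell, Liquori, Maksimović and Scagnetto [16, 17] have extended LF [11] with *lock types* $\mathcal L^{\mathcal P}_{N,\sigma}[\rho]$. The content of a lock is released when an oracle confirms $\mathcal P(\Gamma\vdash_\Sigma N\Leftarrow\sigma)$. Their aim is a metalanguage in which different proof environments can be connected and awkward side conditions can be expressed. For the metatheory they require the predicates to be *well-behaved*, that is, closed under weakening, permutation and substitution.

This raises the question of which oracles take us beyond LF. Answering it means determining what a finite LF signature can express. The answer depends on whether one wants to preserve provability or proofs.

For provability we obtain two characterizations. They hold for every finite LF signature $\Sigma$, with full dependent types and in arbitrary contexts.

* **Finite axiomatization** (Theorem 2.6). A set of closed $\Sigma$-types is the set of closed $\Sigma$-types inhabited in some finite extension of $\Sigma$ if and only if it is recursively enumerable (r.e.) and deductively closed.
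* **Definability** (Theorem 2.8). A predicate on open $\Sigma$-terms is definable by a new type family, without changing the terms of the old types, if and only if it is well-behaved and r.e.

The first result involves no translation of judgements. Any effective collection of proof environments, glued along $\Sigma$, proves the same $\Sigma$-types as a single finite signature. By the second, well-behavedness, which was introduced as a hypothesis for the metatheory, describes exactly the r.e. predicates that LF can define.

For closed first-order terms, such statements reduce to programming with Horn clauses. The difficulty lies in open terms. LF has no polymorphism, so a finite signature mentions only finitely many shapes of types. Yet it must handle a term $G\,(\lambda y.M)\,N$ in which the type of the variable $G$ has any shape whatever, and in which the type of $N$ depends on $\lambda y.M$. We overcome this with an *interval*: a fixed telescope $I_a$ for each type family $a$, with two points and the rule
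$$\mathsf{path}_a:\ \Pi F{:}(\Pi I_a.\,\mathsf u).\ \ F\,0_a\approx F\,1_a ,$$
where $\mathsf u$ is a type of codes. These finitely many rules yield an extensionality principle at all dependent types.

For proofs the answer is different, because a lock does not record *why* its predicate holds. Here we work in *atomic* contexts, whose variables all have atomic types, as in the adequacy theorems of [16]. Bound variables may still have any order.

* **Adequacy** (Theorem 3.5). A proof system over $\Sigma$ has an adequate encoding by new type families if and only if there is an r.e. family of deductions of which every deduction is an instance in exactly one way.

A decidable side condition therefore has an adequate replacement exactly when it is *stable* (Corollary 3.6). The typical failure of stability is a "parallel or".

Section 2 treats provability and Section 3 treats adequacy. Section 4 contains case studies, and Section 5 discusses related work.

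## 2 The Signature $\mathsf U$

### 2.1 Syntax and conventions

By LF we mean the canonical system of [12], which is the lock-free part of the system $\mathsf{CLLF}_{\mathcal P}$ of [16]. Abstractions carry no type annotation, and non-canonical expressions abbreviate their canonical forms. We freely use weakening, permutation, strengthening, substitution, and decidability of typing.

Fix a finite signature $\Sigma$, with families $a:\Pi\Delta_a.\mathsf{type}$ and object constants $c:\sigma_c$. Every type has the form $\Pi\Theta.\,a\vec N$ for a telescope $\Theta$, and we call $a$ its *target*. A substitution $\gamma:\Gamma\to\Xi$ is a well-typed tuple of terms in $\Gamma$ for the variables of $\Xi$. We write $X\gamma$ for hereditary substitution.

**Definition 2.1.** An extension $\Omega$ of $\Sigma$ is *definitional* if the target of every new object constant is a new family.

**Lemma 2.1 (No new terms).** *Let $\Omega$ be a definitional extension of $\Sigma$. Let $\Gamma$ be a $\Sigma$-context, possibly interleaved with further variables whose targets are new. Then every $\Omega$-term of a $\Sigma$-type is a $\Sigma$-term in $\Gamma$.*

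*Proof.* Use induction on the term $\lambda\vec z.\,h\vec M$. The variables $\vec z$ have $\Sigma$-types. The head $h$ has an old target, so it is an old constant or a variable of a $\Sigma$-type. Now treat the arguments from left to right. ∎

**Definition 2.2.** For $\Omega\supseteq\Sigma$, let $\mathrm{Th}_\Sigma(\Omega)$ be the set of closed $\Sigma$-types inhabited over $\Omega$. A set $T$ of closed $\Sigma$-types is *deductively closed* if it contains every closed $\Sigma$-type $\tau$ such that $\tau_1\to\dots\to\tau_n\to\tau$ is inhabited over $\Sigma$ for some $\tau_1,\dots,\tau_n\in T$, $n\ge0$.

Open judgements are covered as well, since $\sigma$ is inhabited in $\Gamma$ exactly when $\Pi\Gamma.\sigma$ is inhabited.

Fix a computable sequence $(\tau_n)_{n\in\mathbb N}$ of closed $\Sigma$-types, and let $\Sigma^\infty$ be $\Sigma$ together with constants $\kappa_n:\tau_n$. We shall construct a finite signature $\mathsf U$ with $\mathrm{Th}_\Sigma(\mathsf U)=\mathrm{Th}_\Sigma(\Sigma^\infty)$.

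We erase expressions of $\Sigma^\infty$ to untyped $\lambda$-terms, in which the constants of $\Sigma^\infty$ and one further symbol $\pi$ are inert:
$$|h\vec M|=h\,|\vec M|,\qquad |\lambda z.M|=\lambda z.|M|,\qquad |a\vec M|=a\,|\vec M|,\qquad |\Pi z{:}\sigma.\tau|=\pi\,|\sigma|\,(\lambda z.|\tau|).$$

**Lemma 2.2 (Erasure).**

1. *$|X\gamma|=_{\beta\eta}|X|[\,|\gamma|\,]$.*
2. *Let $X,X'$ be two types in $\Gamma$, or two terms of the same type in $\Gamma$. If $|X|=_{\beta\eta}|X'|$, then $X=X'$.*

*Proof.* Hereditary substitution is substitution followed by $\beta$-steps, which gives (1). By the Church–Rosser theorem, convertible terms headed by variables or inert constants have the same head, the same number of arguments, and convertible arguments. Convertible abstractions have convertible bodies. Now (2) follows by induction on $X$. We compare arguments from left to right, so that corresponding arguments have the same type. ∎

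### 2.2 The declarations of $\mathsf U$

The signature $\mathsf U$ extends $\Sigma$ with the families
$$\mathsf u,\ \mathsf{nat}:\mathsf{type},\qquad \mathsf{wf}:\mathsf u\to\mathsf{type},\qquad \mathsf{eq},\ \mathsf{of}:\mathsf u\to\mathsf u\to\mathsf{type}$$
and five groups of object constants. We write $v\approx w$ for $\mathsf{eq}\,v\,w$. Free variables in declarations are implicitly $\Pi$-bound. A type is *derivable* if it is inhabited over $\mathsf U$.

**Codes.** We declare a binary operation $v\cdot w$ on $\mathsf u$. We declare constants of type $\mathsf u$ for the combinators $\mathbf S$ and $\mathbf K$, for $\pi$, and for each constant of $\Sigma$. Further constants state that $\approx$ is an equivalence relation respected by $\cdot$, $\mathsf{wf}$ and $\mathsf{of}$. Finally we add the equations for $\mathbf S$ and $\mathbf K$, and Curry's finitely many closed equations $A_{\beta\eta}$. The classical theorem on these equations [2, §7.3] gives:

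> **(CL)** Two combinatory terms are provably equal if the corresponding $\lambda$-terms are $\beta\eta$-convertible.

An untyped $\lambda$-term is read as a term of type $\mathsf u$ by bracket abstraction. Arbitrary terms of type $\mathsf u$ may afterwards be substituted for its free variables. We usually use (CL) and the rules for $\approx$ without mention.

**Functions.**
$$\begin{aligned}
\mathsf{wf}_\Pi&:\ \mathsf{wf}\,A\to(\Pi w{:}\mathsf u.\ \mathsf{of}\,w\,A\to\mathsf{wf}\,(B\cdot w))\to\mathsf{wf}\,(\pi\cdot A\cdot B)\\
\mathsf{of}_\Pi&:\ \mathsf{wf}\,A\to(\Pi w{:}\mathsf u.\ \mathsf{of}\,w\,A\to\mathsf{of}\,(v\cdot w)\,(B\cdot w))\to\mathsf{of}\,v\,(\pi\cdot A\cdot B)\\
\mathsf{of}_{\rm app}&:\ \mathsf{of}\,v\,(\pi\cdot A\cdot B)\to\mathsf{of}\,w\,A\to\mathsf{of}\,(v\cdot w)\,(B\cdot w)\\
\mathsf{ext}&:\ \mathsf{wf}\,A\to(\Pi w{:}\mathsf u.\ \mathsf{of}\,w\,A\to v\cdot w\approx v'\cdot w)\to v\approx v'\\
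\mathsf{abs}&:\ \Pi A{:}\mathsf u.\ \mathsf{wf}\,A\to(\Pi w{:}\mathsf u.\ \mathsf{of}\,w\,A\to\mathsf u)\to\mathsf u\\
\mathsf{beta}&:\ (\mathsf{abs}\,A\,d\,F)\cdot w\approx F\,w\,p
\end{aligned}$$

**Bridge.** For each family $a$ of $\Sigma$ we declare $\mathsf{in}_a:\Pi\vec x{:}\Delta_a.\ a\vec x\to\mathsf u$. For each $\Sigma$-type we then define an LF type, read "$M$ is related to $v$":
$$R_{a\vec N}(M,v)=(\mathsf{in}_a\,\vec N\,M\approx v),\qquad R_{\Pi z:\sigma.\tau}(M,v)=\Pi z{:}\sigma.\,\Pi\dot z{:}\mathsf u.\ R_\sigma(z,\dot z)\to R_\tau(Mz,\,v\cdot\dot z).$$
This definition commutes with substitution.

For a context or telescope $\Xi$, let $\Xi^R$ be obtained by following each declaration $z{:}\sigma$ with a *companion* $\dot z{:}\mathsf u$ and a hypothesis $R_\sigma(z,\dot z)$. When $|X|$ is read as a term of type $\mathsf u$, its free variables are replaced by their companions. For each $c$ and $a$ in $\Sigma$, with $\vec x$ the variables of $\Delta_a$, we declare
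$$\begin{aligned}
\mathsf{rel}_c&:\ R_{\sigma_c}(c,|c|)\\
\mathsf{wf}_a&:\ \Pi\Delta_a^R.\ \mathsf{wf}\,|a\vec x|\\
\mathsf{of}_a&:\ \Pi\Delta_a^R.\ \Pi y{:}a\vec x.\ \mathsf{of}\,(\mathsf{in}_a\,\vec x\,y)\,|a\vec x|\\
\mathsf{out}_a&:\ \Pi\Delta_a^R.\ \Pi v{:}\mathsf u.\ \mathsf{of}\,v\,|a\vec x|\to a\vec x\\
\mathsf{inout}_a&:\ \Pi\vec r{:}\Delta_a^R.\ \Pi v{:}\mathsf u.\ \Pi p{:}\mathsf{of}\,v\,|a\vec x|.\ \ \mathsf{in}_a\,\vec x\,(\mathsf{out}_a\,\vec r\,v\,p)\approx v .
\end{aligned}$$

**Intervals.** For $y,y':a\vec x$, write $y\sim y'$ for $\mathsf{in}_a\,\vec x\,y\approx\mathsf{in}_a\,\vec x\,y'$. Let $I_a$ be the telescope
$$h:\ \Pi\vec x{:}\Delta_a.\,\Pi y,y'{:}a\vec x.\ y\sim y'\to a\vec x,\qquad k:\ \Pi\vec x{:}\Delta_a.\,\Pi y,y'{:}a\vec x.\,\Pi e{:}y\sim y'.\ \ h\,\vec x\,y\,y'\,e\sim y .$$
It has two closed points. In $0_a$, the function $h$ returns $y$ and $k$ is reflexivity. In $1_a$, the function $h$ returns $y'$ and $k$ applies symmetry to $e$. We declare
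$$\mathsf{path}_a:\ \Pi F{:}(\Pi I_a.\,\mathsf u).\ F\,0_a\approx F\,1_a .$$

**Axioms.** Kleene's enumerator is a $\lambda$-term that sends the numeral of the Gödel number of any closed $\lambda$-term to that term [2, §8.1]. Abstract the finitely many inert constants available to the $|\tau_n|$, and use the $\lambda$-definability of computable functions. This gives a closed term $E$ with $E\,\bar n=_{\beta\eta}|\tau_n|$ for all $n$.

We declare $\mathsf 0:\mathsf{nat}$, $\mathsf s:\mathsf{nat}\to\mathsf{nat}$ and $\mathsf{num},\mathsf{ax}:\mathsf{nat}\to\mathsf u$, together with constants of the types
$$\mathsf{num}\,\mathsf 0\approx\bar0,\qquad \mathsf{num}\,(\mathsf s\,n)\approx\mathbf{succ}\cdot\mathsf{num}\,n,\qquad \mathsf{of}\,(\mathsf{ax}\,n)\,(E\cdot\mathsf{num}\,n).$$

### 2.3 The Metatheory of $\mathsf U$

**Lemma 2.3 (Terms are related to their codes).** *If $\Xi\vdash_\Sigma M\Leftarrow\sigma$, then $R_\sigma(M,|M|)$ is derivable in $\Xi^R$.*

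*Proof.* Use induction on $M=\lambda\vec z.\,h\vec N$. Introduce $\vec z$ with their companions and hypotheses. Take $\mathsf{rel}_h$ if $h$ is a constant, and the hypothesis for $h$ otherwise. Apply it to the terms $N_j$, their codes $|N_j|$, and the derivations given by induction. This relates $h\vec N$ to $|h\vec N|$. By (CL), the latter is provably equal to $|M|$ applied to the companions of $\vec z$. ∎

In particular, a type $a\vec N$ in $\Xi$ yields a substitution $\Xi^R\to\Delta_a^R$ with terms $\vec N$ and companions $|\vec N|$. We use it whenever we apply $\mathsf{wf}_a$, $\mathsf{of}_a$ or $\mathsf{out}_a$.

The next lemma is the heart of the construction. Each item is a derived rule: it asserts the existence of LF terms in $\Xi^R$ extended by variables for the premises. Each item may therefore be instantiated with arbitrary $\mathsf U$-terms.

**Lemma 2.4 (Correspondence).** *Let $\sigma$ be a $\Sigma$-type in $\Xi$, with target $a$. The following hold in $\Xi^R$.*

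* **(a)** *$\mathsf{wf}\,|\sigma|$ is derivable.*
* **(b)** *From $\mathsf{of}\,v\,|\sigma|$ one constructs $M:\sigma$ with $R_\sigma(M,v)$.*
* **(c)** *From $M:\sigma$ one constructs $v:\mathsf u$ with $R_\sigma(M,v)$.*
* **(d)** *From $R_\sigma(M,v)$ one derives $\mathsf{of}\,v\,|\sigma|$. If also $R_\sigma(M,v')$, one derives $v\approx v'$.*
* **(e)** *From $R_\sigma(M,v)$ and $R_\sigma(M',v)$ one constructs $H:\Pi I_a.\sigma$ with $\Pi i{:}I_a.\,R_\sigma(H\,i,v)$, such that $H\,0_a=M$ and $H\,1_a=M'$ as canonical LF terms.*

*Proof.* We use induction on the number of $\Pi$'s in $\sigma$, for all $\Xi$ at once. Write $\sigma=\Pi\Theta.\,a\vec N$ with $\Theta=(z_1{:}\sigma_1,\dots,z_n{:}\sigma_n)$. The lemma holds for each $\sigma_j$ in the context $\Xi,z_1,\dots,z_{j-1}$.

Let $\Theta^u$ be the telescope over $\Xi^R$ that declares $w_j:\mathsf u$ and $p_j:\mathsf{of}\,w_j\,|\sigma_j|$ for each $j$, where $w_j$ serves as the companion of $z_j$. Two tuples are *related* if they are related componentwise. Applying the induction hypothesis from left to right gives three facts.

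1. Under $\Theta^u$ there is a tuple ${\uparrow}\vec w:\Theta$ related to $\vec w$, by (b). Moreover $\mathsf{wf}\,|\sigma_j|$ is derivable from the part of $\Theta^u$ preceding $w_j$, by (b) and (a).
2. Every $\vec z:\Theta$ is related to a tuple ${\downarrow}\vec z$, by (c).
3. If $\vec z$ is related to $\vec w$, then $\vec w$ satisfies the typing hypotheses of $\Theta^u$. If $\vec z$ is also related to $\vec w'$, then $w_j\approx w'_j$ for all $j$. Both follow from (d).

We also need extensionality.

4. If $\vec z,\vec z\,':\Theta$ are both related to $\vec w$, then $F\vec z\approx F\vec z\,'$ for every $F:\Pi\Theta.\,\mathsf u$.

We prove (4) by induction on the length of the telescope. The empty case is reflexivity. Otherwise write $\Theta=(z_1{:}\sigma_1,\Theta')$, $\vec z=(z_1,\vec y)$ and $\vec z\,'=(z_1',\vec y\,')$, and let $b$ be the target of $\sigma_1$.

By (e) for $\sigma_1$ there is an $H$ with endpoints $z_1$ and $z'_1$, such that $H\,i$ is related to $w_1$ for variable $i:I_b$. By (3), the codes $w_2,\dots,w_n$ satisfy their typing hypotheses. These hypotheses mention only companions, so they do not depend on $i$. We can therefore apply (1) to $\Theta'$, with $H\,i$ in place of $z_1$. We obtain a tuple $Y(i):\Theta'[H\,i/z_1]$ related to $w_2,\dots,w_n$. Then
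$$F\,z_1\,\vec y\ \approx\ F\,z_1\,Y(0_b)\ \approx\ F\,z_1'\,Y(1_b)\ \approx\ F\,z'_1\,\vec y\,'.$$
The outer steps are (4) for $\Theta'$, instantiated at $z_1$ and at $z_1'$. The middle step is $\mathsf{path}_b$ applied to $\lambda i.\,F\,(H\,i)\,Y(i)$. This proves (4).

We now prove the five items for $\sigma$. For $M:\sigma$ put $F_M=\lambda\vec z.\ \mathsf{in}_a\,\vec N\,(M\vec z)$. Then $R_\sigma(M,v)$ says that $F_M\,\vec z\approx v\cdot\vec w$ whenever $\vec z$ is related to $\vec w$.

(a) Under $\Theta^u$, fact (1) and $\mathsf{wf}_a$ give $\mathsf{wf}\,|a\vec N|$. Apply $\mathsf{wf}_\Pi$ $n$ times. Here and below, the premises $\mathsf{wf}\,|\sigma_j|$ come from (1).

(b) Let $\vec z:\Theta$, and give it the companions ${\downarrow}\vec z$. By (3) and $\mathsf{of}_{\rm app}$ we have $\mathsf{of}\,(v\cdot{\downarrow}\vec z)\,|a\vec N|$. Applying $\mathsf{out}_a$ gives a term of type $a\vec N$. Let $M$ be its abstraction over $\vec z$. If $\vec z$ is related to $\vec w$, then $\mathsf{inout}_a$ and (3) give $F_M\,\vec z\approx v\cdot{\downarrow}\vec z\approx v\cdot\vec w$.

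(c) Under $\Theta^u$ put $G_n=F_M({\uparrow}\vec w)$. Define
$$G_{j-1}=\mathsf{abs}\,|\sigma_j|\,d_j\,(\lambda w_j\,p_j.\,G_j),$$
where $d_j:\mathsf{wf}\,|\sigma_j|$ comes from (1), and take $v=G_0$. Suppose $\vec z$ is related to $\vec w$. By (3) we can instantiate $\Theta^u$ at $\vec w$. Then $\mathsf{beta}$, used $n$ times, gives $v\cdot\vec w\approx F_M({\uparrow}\vec w)$. By (4), $F_M({\uparrow}\vec w)\approx F_M\,\vec z$.

(d) Under $\Theta^u$, the premise and (1) give $v\cdot\vec w\approx F_M({\uparrow}\vec w)$. Hence $\mathsf{of}\,(v\cdot\vec w)\,|a\vec N|$ by $\mathsf{of}_a$, and we apply $\mathsf{of}_\Pi$ $n$ times. With the second premise we also have $v\cdot\vec w\approx v'\cdot\vec w$, and we apply $\mathsf{ext}$ $n$ times.

(e) For $\vec z:\Theta$, the premises and (2) give $F_M\,\vec z\approx v\cdot{\downarrow}\vec z\approx F_{M'}\,\vec z$. This is a term $e:M\vec z\sim M'\vec z$. Put
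$$H=\lambda h\,k\,\vec z.\ \ h\,\vec N\,(M\vec z)\,(M'\vec z)\,e .$$
Its endpoints are $M$ and $M'$ by $\beta\eta$-conversion in LF. If $\vec z$ is related to $\vec w$, then $k$ and the first premise give $F_{H\,h\,k}\,\vec z\approx F_M\,\vec z\approx v\cdot\vec w$. ∎

**Lemma 2.5 (Soundness).** $\mathrm{Th}_\Sigma(\mathsf U)\subseteq\mathrm{Th}_\Sigma(\Sigma^\infty)$.

*Proof.* Presheaves on a small category form a model of dependent products with $\beta$ and $\eta$ [14]. To interpret an LF signature in this model, it suffices to interpret its constants in order. We use presheaves on the category of $\Sigma^\infty$-contexts and substitutions, whose objects we call *stages*.

Interpret $\Sigma$ by syntax. At a stage $\Gamma$, the family $a$ sends $\theta:\Gamma\to\Delta_a$ to the set of $\Sigma^\infty$-terms of type $a\theta$, and each constant denotes itself. The terms of a type $\sigma$ in $\Gamma$ are represented over $\Gamma$ by the stage $\Gamma,z{:}\sigma$. The Yoneda lemma therefore gives:

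> **(Y)** A semantic function on the terms of $\sigma$, at stage $\Gamma$, is the same thing as its value on $z$ at stage $\Gamma,z{:}\sigma$.

By induction using (Y), every $\Sigma$-type denotes its own $\Sigma^\infty$-terms, and every $\Sigma$-term $M$ denotes $\gamma\mapsto M\gamma$. We suppress the canonical isomorphisms involved.

At stage $\Gamma$ we interpret the new families as follows.

* $\mathsf u$ consists of the untyped $\lambda$-terms over the variables of $\Gamma$ and the inert constants, modulo $\beta\eta$. A substitution $\gamma$ acts through $|\gamma|$.
* $\mathsf{nat}$ is $\mathbb N$.
* $\mathsf{eq}$, $\mathsf{wf}$ and $\mathsf{of}$ are truth values, that is, subsets of a fixed singleton. The first is equality. The statement $\mathsf{wf}\,A$ holds if $A=|\sigma|$ for a type $\sigma$ in $\Gamma$. The statement $\mathsf{of}\,v\,A$ holds if, in addition, $v=|M|$ for a term $M$ of that type.

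These are preserved by substitution, by Lemma 2.2(1). The witnesses $\sigma$ and $M$ are unique, by Lemma 2.2(2). We check the five groups.

*Codes.* These have their evident meaning.

*Functions.* If $A=|\sigma|$, the pairs $(w,\ p:\mathsf{of}\,w\,A)$ correspond naturally to the terms of $\sigma$, so (Y) applies.

* For $\mathsf{wf}_\Pi$, the premise gives $Bz=|\tau|$ for a type $\tau$ in $\Gamma,z{:}\sigma$. By $\eta$, $\pi AB=|\Pi z{:}\sigma.\tau|$.
* For $\mathsf{of}_\Pi$, it also gives $vz=|M|$ with $M:\tau$, so $v=|\lambda z.M|$.
* For $\mathsf{of}_{\rm app}$, a type with erasure $\pi AB$ must be $\Pi z{:}\sigma.\tau$ with $A=|\sigma|$ and $B=\lambda z.|\tau|$. The conclusion follows from Lemma 2.2.
* For $\mathsf{ext}$, the premise gives $vz=v'z$ with $z$ fresh, so $v=v'$.
* We let $\mathsf{abs}\,A\,d\,F$ be $\lambda z.F(z)$, which is natural in the stage. Then $\mathsf{beta}$ expresses the naturality of $F$ along a substitution for $z$.

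*Bridge.* Interpret $\mathsf{in}_a$ by erasure. We claim that $R_\sigma(M,v)$ is a truth value, and that it holds exactly when $v=|M|$. This is immediate for atomic $\sigma$. For a product, use the induction hypothesis. If $v=|M|$, then $v\,|N|=|MN|$ for every argument $N$ at every later stage. Conversely, applying the relation to a fresh variable gives $vz=|Mz|$, so $v=|M|$.

The claim validates $\mathsf{rel}_c$, $\mathsf{wf}_a$ and $\mathsf{of}_a$. Let $\mathsf{out}_a$ return the unique term of type $a\vec x$ with erasure $v$. This is natural by uniqueness, and it validates $\mathsf{inout}_a$.

*Intervals.* By Lemma 2.2(2), $y\sim y'$ means $y=y'$. The component $k$ of an element of $I_a$ thus forces $h$ to return $y$, and $k$ itself is unique. So $I_a$ has exactly one element at each stage, and $\mathsf{path}_a$ is valid.

*Axioms.* Let $\mathsf{num}\,n=\bar n$ and $\mathsf{ax}\,n=\kappa_n$.

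A closed $\mathsf U$-term of a $\Sigma$-type $\tau$ now denotes, at the empty stage, a closed $\Sigma^\infty$-term of type $\tau$. ∎

**Theorem 2.6 (Finite axiomatization).** *Let $\Sigma$ be a finite signature and $T$ a set of closed $\Sigma$-types. There is a finite $\Omega\supseteq\Sigma$ with $\mathrm{Th}_\Sigma(\Omega)=T$ if and only if $T$ is r.e. and deductively closed.*

*Proof.* Necessity follows from decidability of typing and from substitution.

For sufficiency, take $\Omega=\Sigma$ if $T$ is empty. Otherwise let $(\tau_n)$ enumerate $T$. A term mentions only finitely many $\kappa_n$, so deductive closure gives $\mathrm{Th}_\Sigma(\Sigma^\infty)=T$. By Lemma 2.5, $\mathrm{Th}_\Sigma(\mathsf U)\subseteq T$. Conversely, the last group of declarations and (CL) give $\mathsf{of}\,(\mathsf{ax}\,(\mathsf s^n\mathsf 0))\,|\tau_n|$. Lemma 2.4(b), with $\Xi$ empty, then yields a term of type $\tau_n$. ∎

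### 2.4 Oracles and well-behaved predicates

**Corollary 2.7 (Elimination of oracles).** *Let $\Sigma^+$ be a finite $\mathsf{CLLF}_{\mathcal P}$ signature whose predicates are well-behaved and semi-decidable. Let $\Sigma\subseteq\Sigma^+$ be a valid LF signature. There is a finite LF signature $\Omega\supseteq\Sigma$ such that, in every $\Sigma$-context, the same $\Sigma$-types are inhabited over $\Sigma^+$ and over $\Omega$.*

*Proof.* The closed $\Sigma$-types inhabited over $\Sigma^+$ form an r.e. set. This set is deductively closed, because hereditary substitution preserves typing when the predicates are well-behaved [16, Theorem 2.5]. Apply Theorem 2.6. ∎

The position and nesting of the locks in $\Sigma^+$ are unrestricted. Type checking over $\Omega$ is decidable even when the oracles are not. The same argument glues any finite number of r.e. proof environments over $\Sigma$, since the deductive closure of the union of their theorems is r.e.

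We next isolate a single oracle. A lock $\mathcal L^{\mathcal P}_{N,\sigma}$ in the scope of a telescope $\Delta$ consults $\mathcal P$ on the judgements $\Gamma\vdash N\theta\Leftarrow\sigma\theta$, where $\theta:\Gamma\to\Delta$. Weakening, permutation and single substitution together generate all simultaneous substitutions. For a fixed lock-free $\Sigma$, Definition 2.1 of [16] thus takes the following form.

**Definition 2.3.** Let $\Delta$ be a closed $\Sigma$-telescope. A *query* is a pair $(\Gamma,\theta)$, where $\Gamma$ is a $\Sigma$-context and $\theta:\Gamma\to\Delta$. Its *instances* are the queries $(\Gamma',\theta\gamma)$ with $\gamma:\Gamma'\to\Gamma$, and it *generalizes* them.

A set $P$ of queries is *well-behaved* if it is closed under instances. It is *definable* if some finite definitional extension of $\Sigma$ has a new family $\mathsf p:\Pi\Delta.\mathsf{type}$ such that $\mathsf p\,\theta$ is inhabited in $\Gamma$ exactly when $(\Gamma,\theta)\in P$.

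**Theorem 2.8 (Definability).** *A set of queries is definable if and only if it is well-behaved and r.e. One new object constant suffices.*

*Proof.* Necessity again follows from decidability of typing and from substitution. For sufficiency we may assume that $P$ is non-empty. Enumerate it as $(\Gamma_n,\theta_n)$.

Let $\Sigma_1$ be $\Sigma$ with a new family $\mathsf q:\Pi\Delta.\mathsf{type}$, and put $\tau_n=\Pi\Gamma_n.\,\mathsf q\,\theta_n$. Over $\Sigma_1^\infty$, a term of type $\mathsf q\,\theta$ in a $\Sigma$-context has the form $\kappa_n\gamma$ with $\theta=\theta_n\gamma$. By Lemma 2.1, $\gamma$ consists of $\Sigma$-terms. So $\mathsf q\,\theta$ is inhabited exactly on $P$. By the proof of Theorem 2.6, the same holds over the signature $\mathsf U$ built from $\Sigma_1$ and $(\tau_n)$.

This extension is not definitional, because of the constants $\mathsf{out}_a$. However, the kinds of its new families mention no new object constant. We may therefore regard its new object constants as a telescope $\Psi$ of variables. Let $\Omega$ consist of $\Sigma_1$, the five families of §2.2, a family $\mathsf p:\Pi\Delta.\mathsf{type}$, and the constant
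$$\mathsf{cert}:\ \Pi\vec x{:}\Delta.\ (\Pi\Psi.\ \mathsf q\,\vec x)\to\mathsf p\,\vec x .$$
The terms of type $\mathsf p\,\theta$ are those of the form $\mathsf{cert}\,\theta\,(\lambda\Psi.D)$ with $D:\mathsf q\,\theta$. By Lemma 2.1, applied to the extension by $\mathsf p$ and $\mathsf{cert}$, such a $D$ is just a $\mathsf U$-term. Hence $\mathsf p$ defines $P$. ∎

## 3 Adequate Encodings

Theorem 2.8 may supply many certificates for one query, whereas adequacy requires a bijection. Throughout this section queries are *atomic*: their contexts declare only variables of atomic $\Sigma$-types. Substitution between such contexts is plain replacement and creates no redexes. We often omit the context of a query.

**Definition 3.1.** A *proof system* $\mathcal D$ for $\Delta$ assigns to each atomic query a set $\mathcal D(\Gamma,\theta)$ of *deductions*. Each substitution $\gamma:\Gamma'\to\Gamma$ between atomic contexts acts by a map $d\mapsto d\gamma$ into $\mathcal D(\Gamma',\theta\gamma)$, respecting identities and composition.

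An *adequate encoding* of $\mathcal D$ is a finite definitional extension of $\Sigma$ with a new family $\mathsf p$, together with bijections
$$\mathcal D(\Gamma,\theta)\ \cong\ \{D\mid\Gamma\vdash D\Leftarrow\mathsf p\,\theta\}$$
that commute with substitution.

**Definition 3.2.** A *basis* of $\mathcal D$ is a family $d_j\in\mathcal D(\Xi_j,\beta_j)$, $j\in J$, such that every deduction is $d_j\gamma$ for exactly one pair $(j,\gamma)$. The basis is *r.e.* if $j\mapsto(\Xi_j,\beta_j)$ is a partial computable function with domain $J\subseteq\mathbb N$.

Open assumptions are carried by variables of $\Sigma$-types, like the generic judgements $\mathtt V(A)$ of [16]. A *side condition* is a set of atomic queries closed under atomic instances. We regard it as the proof system with one deduction for each member, since this is what a lock provides.

### 3.1 Generalization of queries

In this subsection $\Delta$ and the tuples $\theta$ may belong to a finite definitional extension of $\Sigma$. Contexts are still atomic $\Sigma$-contexts. A query $(\Gamma,\theta)$ is *tight* if every variable of $\Gamma$ occurs in $\theta$. "Up to renaming" includes reordering the context.

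**Lemma 3.1 (Cores).** *Restricting $\Gamma$ to the variables of $\theta$ gives a tight query, called the core of $(\Gamma,\theta)$. If $\beta$ is tight, there is at most one $\gamma$ with $\beta\gamma=\theta$. Up to renaming, $\theta$ has finitely many tight generalizations, and they can be computed.*

*Proof.* The variables of $\Gamma$ take no arguments. Hence each type against which a subterm of $\theta$ is checked comes from $\Delta$ or from the signature, by taking components and substituting subterms of $\theta$. So the type of a variable occurring in $\theta$ can be computed from $\theta$, and it mentions only variables of $\theta$. Strengthening gives the first claim.

The second claim holds because $\gamma$ can be read off from $\theta$. For the third, a generalization is no larger than $\theta$, and a tight query is determined by its tuple up to reordering. ∎

**Definition 3.3.** A side condition $P$ is *stable* if it contains the core of each of its members, and any two members with a common instance have a common generalization in $P$. A member is *principal* if it is tight and each of its tight generalizations in $P$ is a renaming of it.

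**Lemma 3.2 (Bases).** *A side condition has a basis if and only if it is stable. A basis then consists of the principal members, one for each renaming class. A decidable stable side condition has a decidable basis.*

*Proof.* Let $(\Xi,\beta)$ belong to a basis. Suppose it is not tight, and let $x$ be the last variable of $\Xi$ not occurring in $\beta$. By the proof of Lemma 3.1, no type in $\Xi$ mentions $x$. Adding a second copy of $x$ gives two substitutions into $\Xi$ that produce the same instance, a contradiction.

So basis elements are tight. If $\theta=\beta\gamma$, then $\gamma$ mentions only variables of $\theta$, so the core of $\theta$ is also an instance of $\beta$. Two members with a common instance come from the same basis element. Hence $P$ is stable. Any member generalizing a basis element $\beta$ is itself an instance of $\beta$, by uniqueness. Tight queries that generalize each other are renamings of each other, so $\beta$ is principal.

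Conversely, let $P$ be stable and $\theta\in P$. The tight generalizations of $\theta$ in $P$ form a non-empty directed set, finite up to renaming. Its most general element is principal, and it is the only principal member generalizing $\theta$, up to renaming. By Lemma 3.1, representatives of the principal members form a basis. If $P$ is decidable, then so is principality, again by Lemma 3.1. We choose the representatives of least Gödel number. ∎

Now fix $\gamma_1:\Gamma\to\Xi_1$ and $\gamma_2:\Gamma\to\Xi_2$. Let $X_1$ and $X_2$ be expressions over $\Xi_1$ and $\Xi_2$, possibly with further common *local* variables. They are *compatible* if $X_1\gamma_1=X_2\gamma_2$.

Their *meet* $X_1\sqcap X_2$ is obtained by copying their common structure until we reach subterms $s$ and $t$ of which at least one is a variable of its $\Xi_i$. There we put a variable $z_{s,t}$, which depends only on the pair. Such $s$ and $t$ contain no local or enclosing bound variables, since the $\gamma_i$ neither erase nor introduce those.

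**Lemma 3.3 (Meets).** *If $\beta_1\gamma_1=\beta_2\gamma_2$ for atomic queries $(\Xi_i,\beta_i)$, then $\beta_1\sqcap\beta_2$ is an atomic query that generalizes both.*

*Proof.* Let $Z$ contain $z_{s,t}$ for each compatible pair of terms of atomic type in $\Xi_1$ and $\Xi_2$, at least one of which is a variable. Their types $\alpha_s$ and $\alpha_t$ are compatible, because $s\gamma_1=t\gamma_2$ has a unique type. Declare $z_{s,t}:\alpha_s\sqcap\alpha_t$.

These declarations are not circular. Let $r(s)$ be the greatest position in $\Xi_1$ of a variable of $s$, or $0$ if there is none, and define $r(t)$ likewise. The variables of $\alpha_s$ have positions at most $r(s)$, and strictly less if $s$ is a variable. The same holds for $t$. So the rank $r(s)+r(t)$ strictly decreases from $z_{s,t}$ to the variables of its type. Every finite subset of $Z$ therefore extends to a finite list of declarations, ordered by rank and closed under dependency.

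Let $\delta_1$ and $\delta_2$ replace $z_{s,t}$ by $s$ and $t$ respectively. Every expression $X$ over $Z$ and local variables satisfies $X=X\delta_1\sqcap X\delta_2$. Meets preserve simple types, and the $\delta_i$ commute with hereditary substitution for a local variable $y$. Therefore
$$(X_1\sqcap X_2)[(Y_1\sqcap Y_2)/y]=X_1[Y_1/y]\sqcap X_2[Y_2/y].\tag{$*$}$$

We now show that the meet of two derivable compatible judgements is derivable, postponing the validity of the declarations in $Z$. We use induction on the two derivations.

* If one subject is a variable of its $\Xi_i$, then by strengthening the subjects $s,t$ are typed in $\Xi_1,\Xi_2$. The declaration of $z_{s,t}$ gives the result.
* Otherwise both derivations use the same rule. Binders are handled by the induction hypothesis. Applications have the same head, and are handled by the induction hypothesis and $(*)$.

Applied to the formation of $\alpha_s$ and $\alpha_t$, this shows by induction on rank that the declarations are valid. Their targets belong to $\Sigma$, so they are $\Sigma$-types by Lemma 2.1. Applied to $\beta_1$ and $\beta_2$, it shows that their meet is a query. Finally $(\beta_1\sqcap\beta_2)\delta_i=\beta_i$, and $\delta_i$ is well typed by construction. ∎

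### 3.2 The signature $\mathsf A$

Let $j\mapsto(\Xi_j,\beta_j)$ be a partial computable family of atomic queries for a $\Sigma$-telescope $\Delta$. We construct a finite definitional extension $\mathsf A$ that has exactly one certificate for each pair $(j,\gamma)$.

Declare a type $\mathsf{code}$ of binary trees, in which we represent numerals and lists $\langle\dots\rangle$ as usual. The $i$-th constant of $\Sigma$ has the *name* $\langle0,i\rangle$. We write $\ulcorner h\urcorner$ for the name of $h$.

Suppose that the free variables of a term have distinct names $\langle d',i\rangle$ with $0<d'<d$. Its code at depth $d$ is
$$\#_d(\lambda z_1\dots z_n.\,h\,N_1\dots N_k)=\langle\ulcorner h\urcorner,\#_{d+1}N_1,\dots,\#_{d+1}N_k\rangle,$$
where $z_i$ receives the name $\langle d,i\rangle$.

For $\Xi=(y_1{:}a_1\vec N_1,\dots,y_m{:}a_m\vec N_m)$, give $y_k$ the name $\langle k,1\rangle$. Put $\#(\Xi,\beta)=r_1$, where
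$$r_k=\langle\ulcorner a_k\urcorner,\#_k\vec N_k,r_{k+1}\rangle\quad(k\le m),\qquad r_{m+1}=\langle0,\#_{m+1}\beta\rangle .$$

For each $a$ in $\Sigma$, declare $\mathsf Q_a:\Pi\vec x{:}\Delta_a.\ a\vec x\to\mathsf{code}\to\mathsf{code}\to\mathsf{type}$. For $\sigma=\Pi z_1{:}\sigma_1\dots\Pi z_n{:}\sigma_n.\,a\vec N$, define by mutual recursion
$$\begin{aligned}
\mathrm{Hd}_\sigma(M,m)&=\Pi\vec z{:}\vec\sigma.\,\Pi d,\vec t{:}\mathsf{code}.\ \mathrm{Arg}_{\sigma_1}(z_1,d,t_1)\to\dots\to\mathrm{Arg}_{\sigma_n}(z_n,d,t_n)\to\mathsf Q_a\,\vec N\,(M\vec z)\,d\,\langle m,\vec t\,\rangle,\\
\mathrm{Arg}_\sigma(M,d,t)&=\Pi\vec z{:}\vec\sigma.\ \mathrm{Hd}_{\sigma_1}(z_1,\langle d,1\rangle)\to\dots\to\mathrm{Hd}_{\sigma_n}(z_n,\langle d,n\rangle)\to\mathsf Q_a\,\vec N\,(M\vec z)\,(d{+}1)\,t .
\end{aligned}$$
For a telescope, $\mathrm{Arg}$ denotes the sequence of premises for its components.

For each object constant $c$ of $\Sigma$, declare a constant of type $\mathrm{Hd}_{\sigma_c}(c,\ulcorner c\urcorner)$. Declare also the families
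$$\mathsf W:\mathsf{code}\to\mathsf{code}\to\Pi\Delta.\mathsf{type},\qquad\mathsf{Run}:\mathsf{code}\to\mathsf{code}\to\mathsf{type},\qquad\mathsf p:\Pi\Delta.\mathsf{type},$$
and the following constants, in which $\vec v:\Delta$, $\vec x:\Delta_a$ and $y:a\vec x$:
$$\begin{aligned}
\mathsf{step}_a&:\ \mathrm{Arg}_{\Delta_a}(\vec x,d,\vec t\,)\to\big(\mathrm{Hd}_{a\vec x}(y,\langle d,1\rangle)\to\mathsf W\,(d{+}1)\,r\,\vec v\big)\to\mathsf W\,d\,\langle\ulcorner a\urcorner,\vec t,r\rangle\,\vec v\\
\mathsf{stop}&:\ \mathrm{Arg}_\Delta(\vec v,d,\vec t\,)\to\mathsf W\,d\,\langle0,\vec t\,\rangle\,\vec v\\
\mathsf{intro}&:\ \mathsf{Run}\,\langle0,j\rangle\,t\to\mathsf W\,1\,t\,\vec v\to\mathsf p\,\vec v .
\end{aligned}$$

Finally, take a deterministic machine on binary trees, given by finitely many non-overlapping patterns. Started in the configuration $\langle0,j\rangle$, it is to halt exactly when $j$ is a numeral in the domain of the family, with output $\#(\Xi_j,\beta_j)$. A transition $l\mapsto l'$ becomes a constant of type $\mathsf{Run}\,l'\,t\to\mathsf{Run}\,l\,t$. The halting pattern $l$, with output $t$, becomes a constant of type $\mathsf{Run}\,l\,t$. By determinism, $\mathsf{Run}\,\langle0,j\rangle\,t$ has exactly one inhabitant if $t=\#(\Xi_j,\beta_j)$, and none otherwise.

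### 3.3 The Metatheory of $\mathsf A$

**Lemma 3.4 (Unique reading).** *Let $\gamma:\Gamma\to\Phi$ be a substitution between arbitrary $\Sigma$-contexts, where the variables of $\Phi$ have distinct names of depth less than $d$. Let $\mathcal H$ consist of one hypothesis $\mathrm{Hd}_{\rho\gamma}(\gamma(z),\ulcorner z\urcorner)$ for each $z{:}\rho$ in $\Phi$. Suppose $\Phi\vdash_\Sigma N\Leftarrow\sigma$ and $\Gamma\vdash_\Sigma M\Leftarrow\sigma\gamma$. Then, in $\Gamma,\mathcal H$, the type $\mathrm{Arg}_{\sigma\gamma}(M,d,\#_dN)$ has exactly one inhabitant if $M=N\gamma$, and none otherwise.*

*Proof.* Use induction on $N=\lambda\vec z.\,h\,N_1\dots N_k$. An inhabitant first abstracts $\vec z$ and their $\mathrm{Hd}$ hypotheses. Extend $\Phi$, $\Gamma$ and $\mathcal H$ accordingly, and extend $\gamma$ by the identity. The assumptions of the lemma now hold at depth $d+1$.

It remains to inhabit a $\mathsf Q$-type with subject $M\vec z$, whose code begins with $\ulcorner h\urcorner$. Names are distinct, so the head of an inhabitant must be the $\mathrm{Hd}$ constant or hypothesis for $h$. Its code arguments are determined by the conclusion. Its term arguments $M_1,\dots,M_k$ are $\Sigma$-terms, by Lemma 2.1.

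Apply the induction hypothesis from left to right. The $i$-th premise is inhabited only if $M_i=N_i\gamma$, and then uniquely. This equation also gives the next argument the type needed for the induction hypothesis. The resulting conclusion has subject $(h\,N_1\dots N_k)\gamma$, and its indices are those of the type of this subject. It is the required conclusion exactly when $M=N\gamma$. ∎

**Theorem 3.5 (Adequacy).** *A proof system over a finite signature, in atomic contexts, has an adequate encoding if and only if it has an r.e. basis.*

*Proof.* Suppose an adequate encoding is given. Deductions then correspond, compatibly with substitution, to the atomic queries for the telescope $(\vec x{:}\Delta,\ d{:}\mathsf p\,\vec x)$. The set of all these queries is decidable, and it is stable by Lemmas 3.1 and 3.3. By Lemma 3.2 it has a decidable basis. Indexing this basis by Gödel numbers gives an r.e. basis of the proof system.

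Conversely, construct $\mathsf A$ from an r.e. basis $(d_j)$, and let $(\Gamma,\theta)$ be an atomic query. All terms of type $\mathsf{code}$ in $\Gamma$ are closed. So a term of type $\mathsf p\,\theta$ consists of an index $j\in J$, the unique run on $j$, and a term of type $\mathsf W\,1\,\#(\Xi_j,\beta_j)\,\theta$.

The code forces this last term to use one $\mathsf{step}$ for each variable of $\Xi_j$, followed by $\mathsf{stop}$. Suppose that the first $k-1$ steps have chosen a substitution $\gamma$ for $y_1,\dots,y_{k-1}$. By Lemma 3.4, the $\mathrm{Arg}$ premises of step $k$ force $\vec x=\vec N_k\gamma$, and they then have unique inhabitants. The only freedom is the argument $y$. By Lemma 2.1, it is an arbitrary $\Sigma$-term of type $(a_k\vec N_k)\gamma$ in $\Gamma$, and it extends $\gamma$ to $y_k$. At the end, the premises of $\mathsf{stop}$ are inhabited exactly when $\theta=\beta_j\gamma$, and then uniquely.

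Thus the terms of type $\mathsf p\,\theta$ correspond bijectively to the pairs $(j,\gamma)$ with $\beta_j\gamma=\theta$, and hence to the deductions $d_j\gamma$ in $\mathcal D(\Gamma,\theta)$. The pair is read off from subterms, so the bijection commutes with substitution. ∎

Together with Lemma 3.2, this gives the criterion for side conditions.

**Corollary 3.6 (Side conditions).** *In atomic contexts, a side condition has an adequate encoding if and only if it is stable and its principal members form an r.e. set. A decidable side condition has one if and only if it is stable.*

## 4 Case studies

### 4.1 Fitch–Prawitz Set Theory

In this naive set theory, a quasi-deduction is legal only if it is normalizable. The encoding of [16, §4.1] enforces this global, semi-decidable condition with a lock. Let $\Sigma_F$ be the signature displayed there, for implication and set abstraction, with the lock deleted. It has types $\mathtt o$ of formulas and $\iota$ of sets, a family $\mathtt T$ of quasi-deductions, and a family $\mathtt V$ of assumptions. No constant has target $\mathtt V$.

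In an atomic context, call $d:\mathtt T(A)$ *sterile* if it contains no variable with target $\mathtt T$. The sterile terms represent the quasi-deductions, with $\mathtt V$-variables as open assumptions.

**Theorem 4.1 (Adequacy without locks).** *There is a finite definitional extension of $\Sigma_F$ with a family $\mathsf{legal}:\mathtt o\to\mathsf{type}$ such that, in atomic $\Sigma_F$-contexts, the terms of type $\mathsf{legal}\,A$ correspond bijectively to the normalizable quasi-deductions of $A$. The bijection commutes with substitution.*

*Proof.* Consider the sterile queries for $(A{:}\mathtt o,\ d{:}\mathtt T(A))$. Substitution changes only their formulas, their set terms, and the labels of their open assumptions. So they form a decidable side condition, and it contains cores. A $\mathtt T$-variable in the meet of two queries would come from a $\mathtt T$-variable occurring in one of them. Hence the side condition is stable by Lemma 3.3, and it has a decidable basis by Lemma 3.2.

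The reductions for implication and abstraction depend only on the tree of rules and the pattern of discharge. So a sterile $d$ is normalizable if and only if $d\gamma$ is. The normalizable elements of the basis therefore form an r.e. basis of the system of legal deductions. Apply Theorem 3.5. ∎

The same proof works if one requires every subdeduction ending in an implication elimination to be normalizable, which is what the lock checks.

### 4.2 A tautology oracle

Many Hilbert systems admit every tautology as an axiom. With locks this is a single declaration, $\Pi A{:}\mathtt o.\,\mathcal L^{\mathit{Taut}}_{A,\mathtt o}[\mathtt T(A)]$, whose predicate is decidable. The next result applies to every signature, not only to definitional extensions of a chosen syntax.

**Theorem 4.2 (No parallel or).** *In any finite LF signature, let $\mathtt o:\mathsf{type}$ be a family, $\top:\mathtt o$ a closed term, and $J(x,y)$ a type in $x{:}\mathtt o,y{:}\mathtt o$. Suppose that*
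$$y{:}\mathtt o\vdash D_1\Leftarrow J(\top,y),\qquad x{:}\mathtt o\vdash D_2\Leftarrow J(x,\top),\qquad D_1[\top/y]=D_2[\top/x].$$
*Then $J(x,y)$ is inhabited in $x{:}\mathtt o,y{:}\mathtt o$.*

*Proof.* By Lemma 3.3, the meet of $(\top,y,D_1)$ and $(x,\top,D_2)$ is a query $(z_{\top,x},\,z_{y,\top},\,D)$. All its variables have type $\mathtt o$. Rename these two variables to $x$ and $y$, and replace any others by $\top$. ∎

The one-line deductions of $\top\vee y$ and $x\vee\top$ have a common instance, the one-line deduction of $\top\vee\top$. Suppose an LF encoding represents formulas in a base type, represents propositional variables by variables, and commutes with substitution on deductions. By Theorem 4.2 it also proves $x\vee y$, so it is unsound. Here the lock adds expressive power, although tautologyhood is definable by Theorem 2.8.

### 4.3 The limits of stability

Stability alone does not suffice for semi-decidable side conditions. Over the natural numbers, let $P(x,y)$ hold when $x$ is a closed numeral $n$, and either $y=0$ or the $n$-th Turing machine halts. This condition is r.e. and stable. But $(n,0)$ is principal exactly when the machine does not halt, so by Corollary 3.6 there is no adequate encoding.

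The restriction to atomic contexts is also needed. Take distinct constants $c,c':\mathtt o$ and an equality family on $\mathtt o$ whose only constructor is reflexivity. For $F,G:\mathtt o\to\mathtt o$, the equation $F(G\,c)=F(G\,c')$ has exactly one proof if $F$ or $G$ ignores its argument, and none otherwise. With free variables of function type, LF thus defines an unstable condition with unique certificates. We leave open the characterization of adequacy in such contexts. The results of Section 2 have no such restriction.

## 5 Related work

Locks, well-behaved predicates and the encoding of Fitch–Prawitz Set Theory are taken from [16, 17] and the earlier work cited there. The closest predecessor of Corollary 2.7 is the translation of $\mathsf{LLF}_{\mathcal P}$ into LF in [17, §3]. That translation acts on derivations and introduces constants for the external evidence they use. It serves to transfer metatheory. Corollary 2.7 instead provides one finite signature for all derivations, and that signature also reflects inhabitation.

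Theorem 2.6 is an analogue for LF of the theorems of Kleene [18] and of Craig and Vaught [8] on finite axiomatization with additional predicates. On closed first-order terms, Theorem 2.8 is the computational completeness of Horn clauses [1]. Neither setting has variables of unboundedly many types. Blot, Dowek, Traversié and Winterhalter [5] replace rewrite rules by axioms for a class of theories in the $\lambda\Pi$-calculus modulo. Their equality, congruence and extensionality principles are schemas indexed by types. Lemma 2.4 is what allows us to avoid such schemas.

Several ingredients of Section 2 are known. The relation $R$ is an internal logical relation of the kind studied by Rabe and Sojakova [23]. Items (b) and (c) of Lemma 2.4 follow the reflection and reification of Berger and Schwichtenberg [3]. That an interval yields function extensionality is familiar from Hofmann's thesis [13] and from cubical type theory [7]. Here the interval is a telescope of ordinary LF variables, so its endpoint equations hold without extending conversion. The presheaf semantics follows Hofmann [14, 15].

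Gardner [10] gave general definitions of adequate representation in a variant of LF, and showed that linear and relevant logics are not well represented in her sense. Crary [9] later encoded substructural logics in LF by means of auxiliary judgements. Theorem 3.5 determines how far auxiliary judgements can go over a fixed syntax in atomic contexts. Lovas and Pfenning [19] interpret refinement types as predicates, and use proof irrelevance to identify the different certificates of one fact. For decidable side conditions in atomic contexts, Corollary 3.6 says exactly when unique certificates can be had in LF itself.

The meet of Section 3 is a form of the anti-unification of Plotkin [22] and Reynolds [24], which Pfenning studied for dependent types [21]. The notion of stability is Berry's [4], and Lemma 3.2 is a syntactic form of familial representability [6]. The types $\mathrm{Hd}$ and $\mathrm{Arg}$ adapt Miller's copy clauses [20].

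Our signatures simulate the oracle inside the proof term, so their certificates can be very long. The results concern expressive power, and do not diminish the practical case for calling external tools.

## References

[1] H. Andréka, I. Németi. The generalised completeness of Horn predicate-logic as a programming language. *Acta Cybernetica* 4, 1978.

[2] H. Barendregt. *The Lambda Calculus: Its Syntax and Semantics*. Revised edition, North-Holland, 1984.

[3] U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. *LICS*, 1991.

[4] G. Berry. Stable models of typed λ-calculi. *ICALP*, 1978.

[5] V. Blot, G. Dowek, T. Traversié, T. Winterhalter. From rewrite rules to axioms in the λΠ-calculus modulo theory. *FoSSaCS*, 2024. arXiv:2402.09024.

[6] A. Carboni, P. Johnstone. Connected limits, familial representability and Artin glueing. *Math. Struct. Comput. Sci.* 5, 1995.

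[7] C. Cohen, T. Coquand, S. Huber, A. Mörtberg. Cubical type theory: a constructive interpretation of the univalence axiom. *TYPES 2015*.

[8] W. Craig, R. Vaught. Finite axiomatizability using additional predicates. *J. Symbolic Logic* 23, 1958.

[9] K. Crary. Higher-order representation of substructural logics. *ICFP*, 2010.

[10] P. Gardner. Equivalences between logics and their representing type theories. *Math. Struct. Comput. Sci.* 5, 1995.

[11] R. Harper, F. Honsell, G. Plotkin. A framework for defining logics. *J. ACM* 40, 1993.

[12] R. Harper, D. Licata. Mechanizing metatheory in a logical framework. *J. Funct. Programming* 17, 2007.

[13] M. Hofmann. *Extensional Concepts in Intensional Type Theory*. PhD thesis, University of Edinburgh, 1995.

[14] M. Hofmann. Syntax and semantics of dependent types. In *Semantics and Logics of Computation*, Cambridge University Press, 1997.

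[15] M. Hofmann. Semantical analysis of higher-order abstract syntax. *LICS*, 1999.

[16] F. Honsell, L. Liquori, P. Maksimović, I. Scagnetto. Gluing together proof environments: canonical extensions of LF type theories featuring locks. *LFMTP*, 2015. arXiv:1507.08051.

[17] F. Honsell, L. Liquori, P. Maksimović, I. Scagnetto. $\mathsf{LLF}_{\mathcal P}$: a logical framework for modeling external evidence, side conditions, and proof irrelevance using monads. *Log. Methods Comput. Sci.* 13(3), 2017. arXiv:1702.07214.

[18] S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Mem. Amer. Math. Soc.* 10, 1952.

[19] W. Lovas, F. Pfenning. Refinement types for logical frameworks and their interpretation as proof irrelevance. *Log. Methods Comput. Sci.* 6(4), 2010.

[20] D. Miller. Unification of simply typed lambda-terms as logic programming. *ICLP*, 1991.

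[21] F. Pfenning. Unification and anti-unification in the Calculus of Constructions. *LICS*, 1991.

[22] G. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.

[23] F. Rabe, K. Sojakova. Logical relations for a logical framework. *ACM Trans. Comput. Logic* 14(4), 2013.

[24] J. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 1970.
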